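# Asymptotically exact limits on learning speed in noisy neural circuits with one hidden layer

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast could a circuit with unreliable synapses learn if it used the best possible learning rule? Raman and O'Leary argued, from a local expansion of task error, that synaptic noise gives circuits an optimal size. We optimise over all causal learning rules with a given mean square rate of plasticity. The networks have one hidden layer of logistic or rectified linear neurons, zero initial weights, a linear readout of adjustable gain, and independent Gaussian synaptic noise. The task depends on a fixed number of $d$ Gaussian inputs, and $d\to\infty$. We prove a lower bound on task error and construct a rule that attains it when given knowledge of the task. For networks with $d^{2k}\ll N\ll d^{2k+2}$ synapses, $k\ge1$, this determines the least time needed to reach any accuracy beyond that of polynomials of degree $k$, including the leading constant. The time is proportional to $\sqrt{N/N_{\rm opt}}+\sqrt{N_{\rm opt}/N}$, where $N_{\rm opt}$ depends only on the noise. When $N_{\rm opt}$ lies in the stated range, no learning rule or readout gain removes the optimal size. For sizes that are fixed powers of $d$ in this range, rules that spread plasticity evenly over neurons are polynomially slower than the optimum.

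## Introduction

Synapses fluctuate even in the absence of learning [1, 2]. Raman and O'Leary [3] proposed that these fluctuations limit the useful size of a circuit. In their model, extra synapses dilute task-irrelevant plasticity, but each synapse brings its own intrinsic noise. They estimated the size that balances these effects from a second order expansion of task error, together with heuristics about its gradient and Hessian. Later work asked how much plasticity best maintains a stored memory [4].

These analyses follow the error over one learning cycle at a time. They leave open what a rule could achieve by planning over many cycles. Such a rule might silence surplus neurons, make their noise cancel, or train a small subnetwork and reduce the gain of the readout. Any of these strategies could conceivably remove the optimal size. Optimal control has been used to choose learning schedules [5, 6], but a fundamental bound has to allow arbitrary control of every synapse.

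We solve this problem for networks with one hidden layer and many inputs, under the assumptions set out below. The best achievable error is the value of a convex approximation problem, in which size, time and noise enter through a single number. The formula holds between the transitions at which successive polynomial degrees become cheap to learn. It yields the optimal size and the exact cost of departing from it. It also shows that the fastest rules must store the high-degree part of the task in a vanishing fraction of the neurons.

The closest mathematical precedent is the work of Rubin, Davidovich and Ringel [7] on the sample complexity of Bayesian networks. They apply a Chernoff bound to the alignment between a random network and a target. Using saddle-point and heuristic arguments, they predict that about $\sqrt{n/d}$ of $n$ hidden neurons specialise, at a cost of order $\sqrt{nd}$. That use of a Chernoff bound and those scales are theirs. Related codes appear in the mean field theory of [8]. Ghorbani et al. [9] proved that linearised networks learn one polynomial degree at a time. Large deviation principles for wide networks are known on a fixed finite set of inputs, at a cost proportional to the width [10, 11]. Our contribution is a pair of rigorous bounds on the error itself, with matching constants, for causal learning rules and general low-dimensional tasks.

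## Results

### Modelling the best possible learning rule

A network with $n$ hidden neurons receives an input $x\sim\mathcal N(0,I_d)$ and computes

$$
f_{\mathbf w}(x)=\sum_{j=1}^n a_j\,\sigma(w_j\cdot x).
$$

The nonlinearity is either the logistic function $1/(1+e^{-z})$ or the rectifier $z_+=\max(z,0)$. The vector $\mathbf w$ collects all $N=n(d+1)$ weights. We write $|\cdot|$ for Euclidean length, hats for normalised vectors, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product over inputs.

The task is a fixed square integrable function $f^*$ of $y=(x_1,\dots,x_m)$. By rotational symmetry, any other $m$ input directions would do. This covers teacher networks of any fixed size and depth. Task error is

$$
F[\mathbf w]=\min_{g\in\mathbb R}\|f^*-g f_{\mathbf w}\|^2 .
$$

Our lower bounds therefore hold for every readout gain $g$, including $g=1$.

Weights start at zero and change over $M$ learning cycles of length $T$, so that learning takes time $t=MT$:

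$$
\mathbf w_{i+1}=\mathbf w_i+\mathbf u_i+s\,\boldsymbol\xi_i,
\qquad
s^2=\frac{T^2\gamma_2^2}{N}+T\gamma_3^2 .
\tag{1}
$$

The $\boldsymbol\xi_i$ are independent standard Gaussian vectors. As in [3], $\gamma_2$ is the rate of task-irrelevant plasticity over the whole network and $\gamma_3$ is the intrinsic noise per synapse. Equation (1) replaces the normalised noise vectors of [3] by white Gaussian noise of the same variance per cycle.

A **learning rule** chooses each $\mathbf u_i$ before seeing $\boldsymbol\xi_i$. It may use the task, the horizon $t$, all past weights and private randomness. Its only constraint is that the root mean square rate of plasticity is at most $\gamma_1$ on every run:

$$
\sum_{i=0}^{M-1}|\mathbf u_i|^2\le M(T\gamma_1)^2 .
\tag{2}
$$

Normalised gradient descent, as simulated in [3], satisfies (2). We write $F^*(N,t)$ for the infimum of $\mathbb E F[\mathbf w_M]$ over all learning rules. The total plasticity available, measured against the noise, is the **budget**

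$$
P=\frac{M(T\gamma_1)^2}{2s^2}
=\frac{\gamma_1^2\,t}{2\left(\gamma_3^2+T\gamma_2^2/N\right)} .
\tag{3}
$$

Throughout, the task, the positive numbers $T,\gamma_1,\gamma_3$ and an integer $k\ge1$ are fixed. We let $d\to\infty$, with $n$, $t$ and $\gamma_2$ depending on $d$. The notation $A\ll B$ means $A/B\to0$, and $A\sim B$ means $A/B\to1$. "With high probability" means with probability tending to one.

### The optimal learning curve

Let $\sigma_\infty$ be the unit step for logistic neurons and $z_+$ for rectifiers. Expand it in orthonormal Hermite polynomials, $\sigma_\infty=\sum_\ell b_\ell H_\ell$. The coefficient $b_\ell$ vanishes exactly for even $\ell\ge2$ in the logistic case, and for odd $\ell\ge3$ in the rectifier case. Task components of these degrees are orthogonal to every network output and only add a constant to the error. We assume they have been removed.

Let $Q$ be the projection onto Hermite degrees above $k$, and put $\tau=\sum_{\ell>k}b_\ell^2$. The error of the best polynomial of degree $k$ is $\|Qf^*\|^2$, which we call the **plateau**.

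For $v\in\mathbb R^m$ with $0<|v|<1$, define a tuning curve and its price:

$$
\phi_v(y)=\mathbb E_{\zeta\sim\mathcal N(0,1)}\,
\sigma_\infty\!\left(v\cdot y+\sqrt{1-|v|^2}\,\zeta\right),
\qquad
c(v)=\begin{cases}\sqrt{-\log(1-|v|^2)}&\text{logistic},\\[2pt] |v|&\text{rectifier}.\end{cases}
$$

For $0<\nu<\infty$, set

$$
\mathcal E(\nu)=\inf\left\{
\Big\|Q\Big(f^*-\sum_i\lambda_i\phi_{v_i}\Big)\Big\|^2
+\tau\nu\Big(\sum_i|\lambda_i|\,c(v_i)\Big)^2\right\},
\tag{4}
$$

where the infimum is over finite sums. Set $\mathcal E(\infty)=\|Qf^*\|^2$. The penalty is the square of a weighted variation norm of the kind used in approximation theory [12, 13]. If $Qf^*\ne0$, then $\mathcal E$ increases strictly and continuously from zero to the plateau (Methods 1).

**Theorem 1.** *Suppose that $P\ll d^{k+1}$ and $N/P^2\to\nu\in(0,\infty]$.*

*(i) If $P\ll n$, then $\liminf F^*(N,t)\ge\mathcal E(\nu)$.*

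*(ii) If $P\gg d^k$, then $P\ll n$ automatically, and*

$$
F^*(N,t)\longrightarrow\mathcal E(\nu).
$$

*For rectifiers, (ii) also holds when (2) is strengthened to $|\mathbf u_i|\le T\gamma_1$ in every cycle.*

The ratio $N/P^2$ has a simple origin. Aligning one neuron with the task and giving it an output weight of order $\sqrt d$, in units of the accumulated noise, costs of order $d$. The budget pays for about $P/d$ such neurons, whose summed output has amplitude $P/\sqrt d$. The other neurons contribute noise of amplitude $\sqrt n$. A rule can cancel this noise up to degree $k$ at negligible cost, but we prove that it cannot cancel any fixed fraction of the remainder. The ratio of signal to noise is thus of order $P/\sqrt N$.

The formula is explicit when a rectifier network learns the teacher $f^*=\sum_{i=1}^m\pm(y_i)_+$. Under the hypotheses of (ii),

$$
F^*(N,t)=\frac{m\tau}{1+P^2/(mN)}+o(1).
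\tag{5}
$$

### Learning time as a function of network size

Let $t_\varepsilon(N)$ be the least $t$ for which $F^*(N,t)\le\varepsilon$, and define

$$
N_{\rm opt}=\frac{T\gamma_2^2}{\gamma_3^2}.
$$

**Theorem 2.** *Fix $0<\varepsilon<\|Qf^*\|^2$, and let $\nu_\varepsilon$ solve $\mathcal E(\nu_\varepsilon)=\varepsilon$.*

*(i) If $d^{2k}\ll N\ll d^{2k+2}$, then*

$$
t_\varepsilon(N)\sim\frac{2}{\gamma_1^2\sqrt{\nu_\varepsilon}}
\left(\gamma_3^2\sqrt N+\frac{T\gamma_2^2}{\sqrt N}\right).
\tag{6}
$$

*(ii) Suppose $d^{2k}\ll N_{\rm opt}\ll d^{2k+2}$. Then $t_\varepsilon(N)\sim\min_{N'}t_\varepsilon(N')$ if and only if $N\sim N_{\rm opt}$. The minimum here is over all widths $n\ge1$.*

*(iii) If instead $\varepsilon>\|Qf^*\|^2$ and $N\gg d^{2k}$, then $t_\varepsilon(N)=O\big(d^k(1+N_{\rm opt}/N)\big)$.*

Under the hypothesis of (ii), a circuit of size $\lambda N_{\rm opt}$ is slower than the best circuit by the limiting factor

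$$
\tfrac12\left(\sqrt\lambda+1/\sqrt\lambda\right).
$$

This factor is the same for both nonlinearities, every task, and every accuracy below the plateau. A hundredfold excess of synapses slows the best rule about fivefold.

When $\gamma_1\ll\gamma_2$, the estimate in [3] for the size that minimises steady state error in a nonlinear network reduces to $T\gamma_2^2/\gamma_3^2$. Theorem 2 shows that the same value asymptotically minimises learning time when the rule is optimised separately at each size.

Part (iii) limits the harm that size can do. Accuracies above the plateau are reachable in time $O(d^k)$ however far the network grows beyond $N_{\rm opt}$ and $d^{2k}$. For a linear task this time is $O(d)$.

### Fast learning requires concentrated plasticity

Our construction gives almost all its plasticity to a few neurons. Every rule that passes the plateau on the optimal time scale must rely on a similarly small set.

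**Theorem 3.** *Assume the hypotheses of Theorem 1(ii), with $\nu<\infty$. For each $\varepsilon>0$ there is a constant $C$ such that, under any learning rule, with high probability there is a set of at most $C\sqrt{n/d}$ hidden neurons whose removal leaves task error at least $\|Qf^*\|^2-\varepsilon$.*

*For logistic neurons this order is sharp. Under any learning rule, removing any $o(\sqrt{n/d})$ neurons changes task error by $o(1)$ with high probability.*

Call a rule **even** if the synapses of each hidden neuron use at most a fraction $K/n$ of the allowance in (2), for some fixed $K$.

**Theorem 4.** *Let $N=d^{\omega+o(1)}$ with $2k<\omega<2k+2$, and fix $0<\varepsilon<\|Qf^*\|^2$. An even rule with expected error at most $\varepsilon$ needs time at least*

$$
d^{\,\min(\omega/2-1,\;k+1-\omega/2)-o(1)}\;t_\varepsilon(N).
$$

The exponent is positive throughout this range. For $k\ge2$ and $\omega$ just above $2k$, concentrating plasticity is faster by a factor of nearly $d$.

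## Discussion

In the regime studied here, the optimal size survives every change of learning rule and readout gain. Surplus neurons inject noise into more directions of function space than the budget can control. The best rule cancels the low-degree directions and overpowers the rest with a small group of strongly weighted neurons. Equation (6) gives the exact cost of doing so.

Redundancy then has a specific role. Most neurons serve to dilute task-irrelevant plasticity, while a few hold everything learned beyond the plateau. Restricting plasticity has previously been proposed as a way to save metabolic energy [14]. Here it is required for speed, and it makes the circuit vulnerable to small targeted lesions.

Several questions remain open. Our construction uses full knowledge of the task, so it shows that the lower bound is sharp without supplying a biological mechanism. We have not determined whether gradient descent attains the bound, nor the exact constant for logistic neurons when plasticity is capped in every cycle. We do not treat the transitions where $P$ is of order $d^k$, or steady state error. The proofs also use the unstructured initial state and the linear readout. Prewired weights, biases, further layers and an output nonlinearity require separate analysis.

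## Methods

Constants denoted by $C$ are independent of $d$ and may change between lines.

### 1. Rescaling and properties of the error formula

Divide all weights and updates by $s\sqrt M$. The noise in each cycle then has variance $1/M$ per synapse, and (2) becomes

$$
\frac M2\sum_i|\mathbf u_i|^2\le P .
\tag{7}
$$

We call the left side the cost. The final weight vector is a standard Gaussian vector plus a displacement of length at most $\sqrt{2P}$. A displacement $\Delta$ applied uniformly over a fraction $\eta$ of the cycles costs $|\Delta|^2/(2\eta)$.

Up to a factor absorbed by the gain, the network computes

$$
f=\sum_j a_j\varphi_{w_j},\qquad \varphi_w(x)=\sigma_d(w\cdot x/\sqrt d).
$$

Here $\sigma_d(z)$ is $z_+$ or $1/(1+e^{-\beta z})$, where $\beta=s\sqrt{Md}\ge\gamma_3\sqrt{Td}\to\infty$.

Write $\rho=|w|/\sqrt d$, and let $v=v(w)$ be the first $m$ coordinates of $\hat w$. Then $\|\varphi_w\|\le\max(1,\rho)$, and standard Hermite identities give

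$$
\varphi_w=\sum_\ell b_{\ell,d}(\rho)H_\ell(\hat w\cdot x),
\qquad
\mathbb E[H_\ell(\hat w\cdot x)\mid y]=|v|^\ell H_\ell(\hat v\cdot y).
\tag{8}
$$

The sequence $(b_{\ell,d}(\rho))_\ell$ converges in $\ell^2$ to $(b_\ell)_\ell$ as $d\to\infty$ and $\rho\to1$. For unit vectors $u,u'$, we have $\langle H_\ell(u\cdot x),H_\ell(u'\cdot x)\rangle=(u\cdot u')^\ell$. In the same way,

$$
\phi_v=\sum_\ell b_\ell|v|^\ell H_\ell(\hat v\cdot y),
\qquad
\|Q\phi_v\|\le\sqrt\tau\,|v|^{k+1}\le\sqrt\tau\,|v|^kc(v).
\tag{9}
$$

**Monotonicity.** Suppose $Qf^*\ne0$. The function $\mathcal E$ is concave and nondecreasing, hence continuous on $(0,\infty)$. By (9),

$$
\mathcal E(\nu)\ge\min_{z\ge0}\left\{(\|Qf^*\|-z)_+^2+\nu z^2\right\}
=\frac{\nu}{1+\nu}\|Qf^*\|^2 ,
$$

so $\mathcal E$ tends to the plateau as $\nu\to\infty$.

If a function is orthogonal to every $Q\phi_v$, then expanding (9) in powers of $|v|$ shows that it is orthogonal to every $H_\ell(u\cdot y)$ with $\ell>k$ and $b_\ell\ne0$. These functions span the corresponding Hermite degrees. Thus $Qf^*$ lies in the closed span of the $Q\phi_v$, and $\mathcal E(0+)=0$. In particular, some $\phi_v$ correlates with $Qf^*$, and a small multiple of it shows that $\mathcal E(\nu)<\|Qf^*\|^2$ for finite $\nu$. A concave nondecreasing function that never reaches its supremum is strictly increasing.

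**The example (5).** Here $\|Qf^*\|^2=m\tau$, and

$$
|\langle Qf^*,\phi_v\rangle|\le\sum_{i\le m}\sum_{\ell>k}b_\ell^2|v_i|^\ell\le\tau|v| .
$$

A sum of total price $L$ therefore has value at least $\tau(m-L)_+^2/m+\tau\nu L^2$ in (4). For $L\le m$, sums converging to $(L/m)f^*$ attain this value in the limit. Minimising over $L$ gives $\mathcal E(\nu)=m^2\tau\nu/(1+m\nu)$, so (5) follows from Theorem 1.

### 2. Comparing learning with noise alone

Let $\mathbb P$ be the law of the final weights under a learning rule. Let $\mathbb P_0$ be their standard Gaussian law when all $\mathbf u_i=0$. The following change of measure is standard. The same argument is used for Rényi privacy [15].

**Lemma 1.** *For every event $\mathcal A$ and every $p>1$,*

$$
\mathbb P(\mathcal A)\le\left(e^{pP}\,\mathbb P_0(\mathcal A)\right)^{(p-1)/p}.
$$

*Proof.* Condition on the rule's private randomness. The likelihood ratio of the weight trajectories is

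$$
\mathcal L=\exp\sum_i\left(\sqrt M\,\mathbf u_i\cdot\boldsymbol\xi_i-\tfrac M2|\mathbf u_i|^2\right),
$$

where the $\boldsymbol\xi_i$ are the normalised increments under noise alone. The same expression with $p\mathbf u_i$ in place of $\mathbf u_i$ has mean one. By (7), $\mathbb E_0\mathcal L^p\le e^{p(p-1)P}$. Hölder's inequality gives the claim. ∎

### 3. Noise that no rule can cancel

For any function $f$, let $f_\perp=Qf-\mathbb E[Qf\mid y]$. This is an orthogonal projection. For $0<\delta\le1$, let $f^\delta$ be the summed output of the neurons with $|v(w_j)|<\delta$. Thus $f^1=f$ almost surely.

**Lemma 2.** *Suppose $P+1\ll\min(n,d^{k+1})$. For fixed $\delta\in(0,1]$ and $\varepsilon>0$, under any learning rule, $\|f^\delta_\perp\|^2\ge(\tau-\varepsilon)n$ with high probability.*

*Proof.* Work first under $\mathbb P_0$. Put

$$
Y_j=(\varphi_{w_j})_\perp\mathbf 1\{|v(w_j)|<\delta\},
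\qquad X_j=Y_j/\max(1,\|Y_j\|).
$$

By (8),

$$
\langle(\varphi_w)_\perp,(\varphi_{w'})_\perp\rangle
=\sum_{\ell>k}b_{\ell,d}(\rho)\,b_{\ell,d}(\rho')
\left[(\hat w\cdot\hat w')^\ell-(v\cdot v')^\ell\right].
\tag{10}
$$

Taking $w=w'$ shows that $\|Y_1\|^2\to\tau<1$ in probability, so $\mu:=\mathbb E\|X_1\|^2\to\tau$. For independent $w,w'$, the absolute value of (10) is at most

$$
\|\varphi_w\|\,\|\varphi_{w'}\|\left(|\hat w\cdot\hat w'|^{k+1}+|v\cdot v'|^{k+1}\right).
$$

Lengths and directions of Gaussian vectors are independent, so $\chi:=\mathbb E\langle X_1,X_2\rangle^2\le Cd^{-(k+1)}$.

Let $\Sigma_j=\sum_{i\le j}X_i\otimes X_i$ and $\theta>0$. Integrate over the output weights, and use monotonicity of the determinant and its rank-one update formula:

$$
\mathbb E_a\,e^{-\theta\|f_\perp^\delta\|^2/2}
=\det\Big(I+\theta\sum_jY_j\otimes Y_j\Big)^{-1/2}
\le\det(I+\theta\Sigma_n)^{-1/2}
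=\prod_{j=1}^n(1+\theta z_j)^{-1/2},
$$

where $z_j=\langle X_j,(I+\theta\Sigma_{j-1})^{-1}X_j\rangle\in[0,1]$.

The operator $I-(I+\theta\Sigma_{j-1})^{-1}$ has eigenvalues in $[0,1]$ and trace at most $\theta n$. Its Hilbert–Schmidt norm is therefore at most $\sqrt{\theta n}$. The operator $\mathbb E[X_j\otimes X_j]$ has Hilbert–Schmidt norm $\sqrt\chi$. Hence

$$
\mathbb E[z_j\mid X_1,\dots,X_{j-1}]\ge\mu-\sqrt{\theta n\chi}.
$$

Since $(1+z)^{-1/2}\le1-z/2+z^2/2$ for $z\ge0$, successive conditioning gives

$$
\mathbb E_0\,e^{-\theta\|f_\perp^\delta\|^2/2}
\le\exp\left[-\frac{\theta n}{2}\left(\mu-\sqrt{\theta n\chi}-\theta\right)\right].
$$

Choose $\theta$ so that $P+1\ll\theta n\ll\min(n,d^{k+1})$. Markov's inequality gives

$$
\mathbb P_0\big(\|f^\delta_\perp\|^2<(\tau-\varepsilon)n\big)\le e^{-(\varepsilon-o(1))\theta n/2}.
$$

Apply Lemma 1 with $p=2$. ∎

### 4. The largest signal a rule can build

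**Lemma 3.** *Suppose $P\ll d^{k+1}$ and $N/P^2\to\nu\in(0,\infty]$. Fix $\delta\in(0,1]$ and a square integrable function $r$ of $y$ with $Qr=r$. Suppose $|\langle r,\phi_v\rangle|\le\Lambda c(v)$ whenever $|v|<\delta$. Then for each $\varepsilon>0$, under any learning rule, with high probability*

$$
|\langle r,f^\delta\rangle|\le\left(\Lambda/\sqrt\nu+\varepsilon\right)\sqrt n .
$$

*Proof.* Put $\psi(w)=\sqrt d\,\langle r,\varphi_w\rangle\mathbf 1\{|v|<\delta\}$ and $S=\sum_ja_j\psi(w_j)$. We first show that

$$
\psi^2\le\Lambda^2Z,
\qquad
\limsup_{d\to\infty}\mathbb E_0e^{\kappa Z/2}<\infty\quad(0<\kappa<1),
\tag{11}
$$

for a suitable $Z=Z(w)$.

For rectifiers, $\mathbb E[\varphi_w\mid y]=\rho\phi_v$. We take $Z=d\rho^2|v|^2$, which has the $\chi^2_m$ distribution.

For logistic neurons we use the following published fact [16]: a standard logistic random variable has the law of $G\zeta$, where $\zeta$ is standard Gaussian and $G$ is an independent positive random variable. It follows that

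$$
\mathbb E[\varphi_w\mid y]=\mathbb E_G\,\phi_{v_G},
\qquad v_G=\frac{v}{\sqrt{1+G^2/(\beta\rho)^2}} .
$$

Since $c$ increases with $|v|$, we may take $Z=-d\log(1-|v|^2)$. The variable $|v|^2$ has the $\mathrm{Beta}(m/2,(d-m)/2)$ distribution. In terms of the beta function $\mathrm B$,

$$
\mathbb E_0e^{\kappa Z/2}
=\frac{\mathrm B\big(m/2,\,((1-\kappa)d-m)/2\big)}{\mathrm B\big(m/2,\,(d-m)/2\big)}
\longrightarrow(1-\kappa)^{-m/2}.
\tag{12}
$$

This proves (11).

Next, (8) gives

$$
|\psi(w)|\le\sqrt d\,\|r\|\max(1,\rho)\,|v|^{k+1}.
\tag{13}
$$

Thus $(\mathbb E_0|\psi|^{2q})^{1/q}\le C_qd^{-k}$ for every fixed $q\ge1$. Fix $\theta_0>0$ with $\theta_0\Lambda<1$. For $0<\theta\le\theta_0$, (11) and Hölder's inequality give

$$
\mathbb E_0e^{\pm\theta a\psi}
=\mathbb E_0e^{\theta^2\psi^2/2}
\le1+\frac{\theta^2}{2}\,\mathbb E_0\!\left[\psi^2e^{\theta_0^2\Lambda^2Z/2}\right]
\le1+C\theta^2d^{-k}.
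$$

With $V=Cnd^{-k}$, it follows that for all $z>0$,

$$
\mathbb P_0\big(|S|>z/\theta+\theta V\big)\le2e^{-z}.
\tag{14}
$$

Fix $p>1$, and take $z=pP+\log d$ and $\theta=\min(\theta_0,\sqrt{z/V})$. By Lemma 1, with high probability under the learning rule,

$$
\frac{|\langle r,f^\delta\rangle|}{\sqrt n}
=\frac{|S|}{\sqrt{nd}}
\le\frac{z}{\theta_0\sqrt{nd}}+2\sqrt{\frac{Cz}{d^{k+1}}}
=\frac{p}{\theta_0\sqrt\nu}+o(1).
$$

The ratio $p/\theta_0$ can be chosen arbitrarily close to $\Lambda$. ∎

### 5. Proof of the lower bound

Let $r$ be a function of $y$ with $Qr=r$. The residual $e=f^*-gf$ has $e_\perp=-gf_\perp$, which is orthogonal to $r$. Therefore

$$
\|e\|^2=\|e-e_\perp\|^2+g^2\|f_\perp\|^2
\ge2\langle r,e\rangle-\|r\|^2+g^2\|f_\perp\|^2 .
$$

Minimising over $g$ gives

$$
F\ge2\langle r,f^*\rangle-\|r\|^2-\frac{\langle r,f\rangle^2}{\|f_\perp\|^2}.
\tag{15}
$$

By passing to subsequences, we may assume that $n\to\infty$ or that $n$ is constant.

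Suppose $n\to\infty$. Lemmas 2 and 3 with $\delta=1$, together with $F\ge0$, give

$$
\liminf F^*\ge2\langle r,f^*\rangle-\|r\|^2-\frac{\Lambda^2}{\tau\nu}.
\tag{16}
$$

If $\nu=\infty$, take $r=Qf^*$, for which (9) supplies a finite $\Lambda$.

If $\nu<\infty$, consider the closure in $L^2\times\mathbb R$ of the set of pairs

$$
\Big(Q\sum_i\lambda_i\phi_{v_i},\ \sqrt{\tau\nu}\sum_i|\lambda_i|c(v_i)\Big).
$$

Repeated $v_i$ are allowed, so this is a convex cone. Its squared distance from $(Qf^*,0)$ is $\mathcal E(\nu)$. Let $(h,z)$ be the nearest point and put $r=Qf^*-h$. The vector $(r,-z)$ is orthogonal to $(h,z)$ and has nonpositive inner product with every point of the cone. Hence

$$
\langle r,h\rangle=z^2,
\qquad
|\langle r,\phi_v\rangle|\le z\sqrt{\tau\nu}\,c(v).
$$

With $\Lambda=z\sqrt{\tau\nu}$, the right side of (16) is $\|r\|^2+z^2=\mathcal E(\nu)$.

Finally, suppose $n$ is constant. Then $P\to0$ and $\nu=\infty$. With $r=Qf^*$, Lemma 3 gives $\langle r,f\rangle\to0$ in probability. Under $\mathbb P_0$, (10) shows that $\|f_\perp\|^2$ converges in law to $\tau\chi_n^2$. By Lemma 1, $1/\|f_\perp\|^2$ is bounded in probability under the learning rule. The last term of (15) therefore vanishes in probability. This proves Theorem 1(i). ∎

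### 6. A rule that attains the bound

Assume the hypotheses of Theorem 1(ii). Then $n\ge P^2/(Cd)\gg P\gg d^k$, and $M\to\infty$ by (3).

Fix a finite sum $h=\sum_i\lambda_i\phi_{v_i}$ with nonzero coefficients and total price $L=\sum_i|\lambda_i|c(v_i)$. Fix $\kappa>0$ with $\kappa L\sqrt\nu<1$. If $\nu=\infty$, take the empty sum and any $\kappa>0$. Also fix $0<\eta<1/2$, and put $A=\kappa\sqrt n$. The readout gain will be $1/A$.

We divide the neurons into $O(\sqrt{n/d})$ **specialists**, $n_c=\lfloor\eta n\rfloor$ **correctors**, and the remaining **idle** neurons, which receive no updates.

**Specialists.** Fix one of the vectors $v=v_i$, regarded as an element of $\mathbb R^d$, and write $c=c(v)$.

For a rectifier, put $R=(1-|v|^2)^{-1/2}$ and displace its input weights uniformly in time by $R\sqrt d\,v$. This costs $R^2c^2d/2$.

For a logistic neuron, put $R=1$. We use the drift of a Brownian bridge, an instance of Föllmer's entropy-minimising drift [17]. In cycle $j$, update its input weights $w(j)$ by

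$$
\frac1M\left(\sqrt d\,v-\frac{e_j}{|v|^{-2}-j/M}\right),
\qquad e_j=w(j)-\frac jM\sqrt d\,v .
$$

The coordinates of $e_j$ are independent centred Gaussians. As $M\to\infty$, their variance at time $z=j/M$ converges uniformly to the solution of

$$
V'=1-\frac{2V}{|v|^{-2}-z},\qquad V(0)=0,
$$

which is $V(z)=z(1-|v|^2z)$. The expected cost is therefore

$$
\frac d2\left(|v|^2+\int_0^1\frac{|v|^4z}{1-|v|^2z}\,dz+o(1)\right)
=\frac d2\left(c^2+o(1)\right).
$$

In both cases the final input weights have law

$$
\mathcal N\!\left(R\sqrt d\,v,\ R^2(1-|v|^2+o(1))I_d\right).
$$

Since $|x|/\sqrt d\to1$, we have $\mathbb E\varphi_w\to R\phi_v$ in $L^2$. This uses the Lipschitz property for rectifiers and bounded convergence for logistic neurons.

Displace the output weight uniformly by $\operatorname{sign}(\lambda_i)Rc\sqrt d$. The neuron then has total expected cost $(1+o(1))R^2c^2d$ and mean output $\operatorname{sign}(\lambda_i)R^2c\sqrt d\,(\phi_v+o(1))$.

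Use $\lceil A|\lambda_i|/(R^2c\sqrt d)\rceil$ such neurons for term $i$. This number is of order $\sqrt{n/d}$ and tends to infinity. The neurons are independent, and each output has mean square norm $O(d)$. Their summed output $f_{\rm sp}$ therefore satisfies

$$
\mathbb E\|f_{\rm sp}-Ah\|^2=o(n)+O(\sqrt{nd})=o(n).
\tag{17}
$$

Each neuron's cost is the squared length of a Gaussian vector, so its second moment is at most three times its squared mean. By Chebyshev's inequality, with high probability the total cost is

$$
(1+o(1))A\sqrt d\,L=(\kappa L\sqrt\nu+o(1))P .
\tag{18}
$$

For the empty sum there are no specialists and the cost is zero.

**Harmonic polynomials.** Let $J=\{\ell\le k:b_\ell\ne0\}$. Let $\Pi$ be the orthogonal projection onto the span of the homogeneous harmonic polynomials with degrees in $J$. Harmonic polynomials of different degrees are orthogonal. We need two further facts.

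First, for $\ell\in J$, uniformly over unit vectors $u$,

$$
\|(I-\Pi)H_\ell(u\cdot x)\|\to0 .
\tag{19}
$$

By rotational symmetry we may take $u=d^{-1/2}(1,\dots,1)$. The products of $\ell$ distinct coordinates are harmonic and orthonormal. The projection of $H_\ell(u\cdot x)$ onto their span has squared norm $\ell!\binom d\ell d^{-\ell}\to1$, which proves (19). By (8) it follows that, for standard Gaussian $w$,

$$
\mathbb E\|(I-\Pi)\varphi_w\|^2\le\tau+o(1).
\tag{20}
$$

Second, let $Y$ be homogeneous and harmonic of degree $\ell$. The mean value property gives

$$
\mathbb E\big[Y(w)e^{zw\cdot u-z^2/2}\big]=\mathbb E\,Y(w+zu)=z^\ell Y(u).
$$

Comparing powers of $z$ gives

$$
\mathbb E[Y(w)H_j(w\cdot u)]=\sqrt{\ell!}\,Y(u)\,\mathbf 1\{j=\ell\}.
\tag{21}
$$

**Correctors.** Leave these neurons alone until cycle $M'=M-\lceil\eta M\rceil$, and put $\varrho=\sqrt{M'/M}$. For an idle neuron or a corrector, let $(a^\circ,w^\circ)$ be its weights at that time divided by $\varrho$. These weights are standard Gaussian. Let $w$ be its final input weights, which the rule never updates.

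For $Y$ as above, with $\ell\in J$, define

$$
\alpha_Y=\frac{d^{\ell/2}}{\varrho^\ell\,b_\ell\sqrt{\ell!}}\,Y,
$$

and extend this definition linearly to the range of $\Pi$. The mean value property gives $\mathbb E[Y(w^\circ)\mid w]=\varrho^\ell Y(w)$. Writing $\rho_x=|x|/\sqrt d$, (21) then gives

$$
\mathbb E[\alpha_Y(w^\circ)\varphi_w(x)]=d^{\ell/2}Y(\hat x)\,\frac{b_{\ell,d}(\rho_x)}{b_\ell},
\qquad\text{while}\qquad
Y(x)=d^{\ell/2}Y(\hat x)\,\rho_x^\ell .
$$

Both radial factors tend to one in mean square. Also $\mathbb E[\|\varphi_w\|^2\mid w^\circ]\le2+|w^\circ|^2/d$. Using independence of Gaussian lengths and directions, we obtain, uniformly over $p$ in the range of $\Pi$,

$$
\big\|\mathbb E[\alpha_p(w^\circ)\varphi_w]-p\big\|\le o(1)\|p\|,
\qquad
\mathbb E\big[\alpha_p(w^\circ)^2(1+\|\varphi_w\|^2)\big]\le Cd^k\|p\|^2 .
\tag{22}
$$

At cycle $M'$ the rule computes

$$
B^\circ=\sum_{j\ \rm idle}a_j^\circ\varphi_{w_j^\circ},
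\qquad
p=\Pi\big(A(I-Q)(f^*-h)-B^\circ\big).
$$

The polynomial $p$ is independent of the correctors' noise, and $\mathbb E\|p\|^2=O(n)$. Over the remaining cycles, the rule uniformly adds $\alpha_p(w_j^\circ)/n_c$ to the output weight of each corrector $j$. By (22), the expected cost is $O(d^kn/n_c)=O(d^k)=o(P)$. The added output $D=n_c^{-1}\sum_j\alpha_p(w_j^\circ)\varphi_{w_j}$ satisfies

$$
\mathbb E\|D-p\|^2\le\left(o(1)+Cd^k/n_c\right)\mathbb E\|p\|^2=o(n).
\tag{23}
$$

**The resulting error.** Let $B$ be the final output of the idle neurons. Let $B_c$ be the part of the correctors' output due to the noise in their output weights. Then $f=f_{\rm sp}+D+B+B_c$.

The polynomial $(I-Q)(f^*-h)$ is a fixed finite combination of functions $H_\ell(u\cdot x)$ with $\ell\in J$. Equations (17), (19) and (23) therefore give

$$
f-Af^*=-AQ(f^*-h)+W+o(\sqrt n),
\qquad
W=(I-\Pi)B+\Pi(B-B^\circ)+B_c,
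$$

where the remainder is measured in root mean square norm.

The function $W$ has mean zero. Its first two terms are orthogonal, and the third is independent of them. By (20), the first has mean square norm at most $(\tau+o(1))n$. The third has mean square norm at most $\eta n$. Since $\hat w\cdot\hat w^\circ\to\sqrt{1-\eta}$ and $\mathbb E[aa^\circ]=\varrho$, (8) gives

$$
\mathbb E\|B-B^\circ\|^2\le(\Omega(\eta)+o(1))\,n,
\qquad
\Omega(\eta)=2\sum_\ell b_\ell^2\left(1-(1-\eta)^{(\ell+1)/2}\right).
$$

Consequently,

$$
\mathbb E\|f^*-f/A\|^2\le\|Q(f^*-h)\|^2+\frac{\tau+\eta+\Omega(\eta)}{\kappa^2}+o(1).
\tag{24}
$$

To enforce (7) on every run, stop all updates if the next one would violate it. By (18) and the bound on the correctors' cost, this has probability $o(1)$. Since $F\le\|f^*\|^2$ always, the right side of (24) also bounds $\mathbb EF$ for the stopped rule.

For rectifiers, the specialists use the same fraction of the per-cycle allowance in every cycle, and this fraction is bounded away from one. The correctors use a vanishing fraction with high probability. The same stopping argument therefore enforces the cap in every cycle.

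Now let $\eta\to0$, so that $\Omega(\eta)\to0$. Let $\kappa$ increase to $1/(L\sqrt\nu)$, or to infinity for the empty sum. Taking the infimum over sums gives $\limsup F^*\le\mathcal E(\nu)$. This proves Theorem 1(ii). ∎

### 7. Learning times

We now prove Theorem 2. By (3), one cycle increases $P$ by at most a constant, so rounding $t$ to a multiple of $T$ does not affect the arguments below.

(i) Fix $0<\delta<1$. If $P\sim(1+\delta)\sqrt{N/\nu_\varepsilon}$, then Theorem 1(ii) gives a limiting error below $\varepsilon$. If $P\le(1-\delta)\sqrt{N/\nu_\varepsilon}$, then $P\ll\min(n,d^{k+1})$. Applying Theorem 1(i) along subsequences gives

$$
\liminf F^*\ge\mathcal E\big(\nu_\varepsilon/(1-\delta)^2\big)>\varepsilon .
$$

The budget at time $t_\varepsilon(N)$ is thus asymptotic to $\sqrt{N/\nu_\varepsilon}$. Substituting in (3) gives (6).

(ii) Let $t_0$ be the right side of (6) at $N_{\rm opt}$, so that $t_0$ is of order $\sqrt{N_{\rm opt}}$. Sizes $N\sim N_{\rm opt}$ exist because $N_{\rm opt}\gg d$. If $N/N_{\rm opt}\to\lambda\in(0,\infty)$, then (i) gives $t_\varepsilon(N)/t_0\to(\sqrt\lambda+1/\sqrt\lambda)/2$.

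Suppose instead that $N/N_{\rm opt}$ tends to zero or infinity, and let $t=O(t_0)$. By (3),

$$
P=O\!\left(\min\left(\sqrt{N_{\rm opt}},\ N/\sqrt{N_{\rm opt}}\right)\right).
$$

Hence $P\ll d^{k+1}$, $P\ll n$ and $N/P^2\to\infty$. Theorem 1(i) gives $\liminf F^*\ge\|Qf^*\|^2>\varepsilon$, so $t_\varepsilon(N)/t_0\to\infty$. Every sequence of sizes has a subsequence of one of these types, which proves (ii).

(iii) Let $P_\varepsilon$ be the budget at time $t_\varepsilon(N)$. If $P_\varepsilon\gg d^k$ along a subsequence, choose a time at which $d^k\ll P\ll\min(P_\varepsilon,\sqrt N,d^{k+1})$. Theorem 1(ii) gives a limiting error $\|Qf^*\|^2<\varepsilon$, contradicting the definition of $t_\varepsilon$. So $P_\varepsilon=O(d^k)$, and (3) gives the claim. ∎

### 8. Lesions and even rules

**Proof of Theorem 3.** Fix $0<\delta<1$, and remove all neurons with $|v(w_j)|\ge\delta$. Take $r=Qf^*$. By (9), Lemma 3 applies with $\Lambda=\sqrt\tau\,\|r\|\delta^k$. Lemma 2 and (15) then show that, with high probability, the remaining network $f^\delta$ has error at least

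$$
\|Qf^*\|^2\left(1-\delta^{2k}/\nu\right)-o(1).
$$

For small enough $\delta$, this exceeds $\|Qf^*\|^2-\varepsilon$.

It remains to count the removed neurons. Equation (12) with $\kappa=1/2$ gives $\mathbb P_0(|v|\ge\delta)\le Ce^{-\delta^2d/4}$. Since $\nu<\infty$, the width $n$ is at most polynomial in $d$. For large $d$, the $\mathbb P_0$-probability that at least $q$ neurons are removed is therefore at most

$$
\left(Cne^{-\delta^2d/4}\right)^q\le e^{-q\delta^2d/5}.
$$

Take $q=\lceil15P/(\delta^2d)\rceil=O(\sqrt{n/d})$ and apply Lemma 1 with $p=2$.

For logistic neurons, $\|\varphi_w\|\le1$. With high probability, the noise contribution to every output weight is at most $2\sqrt{\log n}$ in magnitude. By (7), the summed output of any $q$ neurons then has norm at most $2q\sqrt{\log n}+\sqrt{2Pq}$. This is $o(\sqrt n)$ when $q\ll\sqrt{n/d}$. Lemma 2 gives $\|f\|^2\ge\tau n/2$, so removing these neurons changes $f/\|f\|$ by $o(1)$. The same holds for $F=\|f^*\|^2-\langle f^*,f/\|f\|\rangle^2$. ∎

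**Proof of Theorem 4.** Suppose $P\le d^{-\delta}\min(n,d^{k+1})$ for some fixed $\delta>0$. An even rule displaces each neuron's weights by at most $\sqrt{2KP/n}=o(1)$. Since $n$ is polynomial in $d$, Gaussian tail bounds show that with high probability every neuron satisfies

$$
\rho\le2,\qquad |v|\le\frac{\log d}{\sqrt d}.
$$

Take $r=Qf^*$. Define $\psi$ and $S$ as in Lemma 3, using the indicator of these two conditions. By (13), $\sup|\psi|\le C(\log d)^{k+1}d^{-k/2}$ and $\mathbb E_0\psi^2\le Cd^{-k}$.

Set $z=2P+\log d$ and $\theta=\sqrt{zd^k/n}$. Then $\theta\sup|\psi|\to0$, so $\mathbb E_0e^{\theta^2\psi^2/2}\le1+C\theta^2d^{-k}$ and (14) holds for this $\theta$. By Lemma 1, with high probability

$$
|\langle r,f\rangle|=\frac{|S|}{\sqrt d}\le C\sqrt{\frac{zn}{d^{k+1}}}=o(\sqrt n).
$$

Lemma 2 and (15) give $\liminf\mathbb EF\ge\|Qf^*\|^2>\varepsilon$.

An even rule therefore needs $P\ge d^{\min(\omega-1,\,k+1)-o(1)}$. By Theorem 2(i), the optimal rule needs only $P=d^{\omega/2+o(1)}$. At a given size, time is proportional to $P$, which proves the theorem. ∎
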